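# SHARP BONFERRONI BOUNDS OF HIGH ORDER AND A SZEGŐ THEOREM FOR THE DISCRETE MOMENT P­ROBLEM

Claude

*Autonomous unpublished manuscript*

The paper deals with the sharp bounds for the probability that a random variable with values in $\{0,\dots,n\}$ vanishes, when its first $m$ moments are known and $m$ is proportional to $n$. First, for moments of a distribution of large deviation form with a regular one-band equilibrium density, the value of the dual linear program is found up to a factor $1+o(1)$. It is given by a formula of Szegő's type with one new factor, a mean of an explicit function that jumps at every rational point. Then both sharp bounds are found asymptotically for $n$ events that are $m$-wise independent and have a fixed common probability $p$, whenever $m/n$ has a limit in $(0,1)$ other than $2\min(p,1-p)$. Below this threshold, knowing that the variable is an integer improves the classical upper bound by an explicit constant factor. Above it, the excess of that bound over $(1-p)^n$ is reduced exponentially.

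AMS *subject classifications.* Primary: 60E15, 44A60; Secondary: 41A10, 42A05, 90C05.

*Key words and phrases.* Discrete moment problem, Bonferroni inequalities, limited independence, Szegő's theorem.

## 1. Introduction

Let $\xi$ count how many of $n$ events occur, and suppose that its moments $\mu_1,\dots,\mu_m$ are known, where $1\le m<n$. The sharp Bonferroni bounds $L_d$, $U_d$ for $P\{\xi=0\}$ are the optimum values of the problems

$$\min(\max)\ \sigma_0 \tag{1.1}$$

subject to

$$\sum_{j=0}^n j^k\sigma_j=\mu_k,\quad k=0,\dots,m,\qquad \sigma_j\ge0,\quad j=0,\dots,n,$$

where $\mu_0=1$. We assume that the $\mu_k$ are the moments of a distribution $w_0,\dots,w_n$ with positive terms. Let $\Lambda$ be the optimum value of the following problem over real polynomials $q$:

$$\min\ \sum_{j=1}^n w_jq(j) \tag{1.2}$$

subject to

$$\deg q\le m,\qquad q(0)=(-1)^m,\qquad q(j)\ge0,\quad j=1,\dots,n.$$

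Let $\Lambda'$ be the value obtained with $q(0)=(-1)^{m+1}$. By linear programming duality, $\Lambda$ is the largest number for which there are $\sigma_1,\dots,\sigma_n\ge0$ with

$$\sum_{j=1}^n\sigma_jq(j)+(-1)^m\Lambda q(0)=\sum_{j=1}^nw_jq(j)\qquad\text{whenever }\deg q\le m. \tag{1.3}$$

The same holds for $\Lambda'$ with the opposite sign. Hence, for even $m$,

$$U_d=w_0+\Lambda,\qquad L_d=\max(0,w_0-\Lambda'), \tag{1.4}$$

and for odd $m$ the roles of $\Lambda$ and $\Lambda'$ are exchanged.

If $\xi$ may take any value in $[0,n]$, the classical moment problem gives an upper bound $U_c\ge U_d$. Prékopa (1993) uses this inequality to motivate the discrete problem. He describes the dual feasible bases and obtains the bounds by an algorithm; formulas exist for small $m$ (Boros and Prékopa (1989)). This leaves two questions. What are the sharp bounds when $m$ is large? How much is gained by knowing that $\xi$ is an integer?

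The most studied case is that of $m$-wise independent events of probability $p$. Here $w_j=\binom njp^j\bar p^{\,n-j}$, where $\bar p=1-p$, and every solution of (1.1) is realized by exchangeable events of this kind. Benjamini, Gurel-Gurevich and Peled (2012) used the classical bound, which for even $m$ is

$$U_c=w_0\Big/\sum_{j\le m/2}w_j. \tag{1.5}$$

For $m$ up to a small multiple of $np\bar p$, Peled, Yadin and Yehudayoff (2011) gave a lower bound for $U_d$ that matches (1.5) up to factors of lower order. Berend, Ernst, Kontorovich and Kumar (2024) found $U_d$ exactly for $p$ near 0 and near 1. Brady (2017) studied the vanishing of $L_d$ for Poisson moments, which is a model problem of sieve theory. To our knowledge the asymptotic value of $U_d$ for fixed $p$ and $m$ proportional to $n$ has not been determined.

Our answer involves the function

$$\Gamma(h)=\prod_{k=1}^\infty\left(1-\frac{2}{\lfloor k/h\rfloor(\lfloor k/h\rfloor+1)}\right),\qquad 0<h\le\tfrac12 . \tag{1.6}$$

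It decreases strictly from 1 to $1/2$ and jumps at every rational point of $(0,1/2)$. Under the regularity conditions of Section 3, Theorem 3.1 gives $\Lambda$ up to a factor $1+o(1)$. The formula contains a geometric mean $\kappa$ of $\Gamma(h(x))$, where $2h$ is the equilibrium density associated with $w$.

Theorem 5.1 applies this to $m$-wise independent events. For fixed $p$, even $m$ and $m/n\to\gamma\in(0,1)$, it gives the following.

(1) If $\gamma<2\min(p,\bar p)$, then $U_d\sim\kappa U_c$ with an explicit $\kappa\in(1/2,1)$, and $L_d=0$ for large $n$.

(2) If $\gamma>2p$, then $U_d/w_0-1$ and $1-L_d/w_0$ are exponentially small, and both have explicit asymptotic equivalents.

(3) If $\gamma>2\bar p$, then $L_d=0$ for large $n$ and, with an absolute constant $\kappa_0=0.7439\ldots$,

$$U_d\sim\kappa_0\sqrt{2\pi(n-m)(2p-1)\bar p/p^3}\;\,\bar p^{\,m}p^{\,n-m}.$$

In cases (2) and (3), $U_d-w_0$ is exponentially smaller than $U_c-w_0$. Odd $m$ reduces to even $m$. Theorem 5.2 shows that $U_d\sim U_c$ if $m=o(np\bar p)$. The critical ratio $\gamma=2\min(p,\bar p)$ is not treated.

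## 2. An Extremal Problem on the Circle Associated with Problems (1.1)

Let $\|x\|$ be the distance of $x$ from the nearest integer. For a finite positive measure $g$ on $\mathbb R/\mathbb Z$ put $\hat g(l)=\int e^{-2\pi ilx}dg(x)$. Fix an irrational $h\in(0,1/2)$. We call $g$ *primal* if $\hat g(l)=0$ whenever $0<\|lh\|<h$. We call a finite positive measure $f$ *dual* if $\hat f(l)=0$ whenever $\|lh\|>h$. Such measures will be the local limits of the optimal distributions and polynomials.

Polynomials closely related to those in the next proof were used by Ivanov and Rudomazina (2005) and Ivanov (2006) to solve Turán's problem for periodic positive definite functions.

THEOREM 2.1 *For every primal $g$ and every dual $f$ we have*

$$|\hat g(1)|\le\Gamma(h)\,\hat g(0),\qquad |\hat f(1)|\le\frac{\hat f(0)}{2\Gamma(h)}.$$

PROOF The convolution $f*g$ is nonnegative, and its Fourier coefficients vanish except at $0,\pm1$. Hence $2|\hat f(1)\hat g(1)|\le\hat f(0)\hat g(0)$. It is therefore enough to construct one nonzero primal and one nonzero dual measure for which the asserted inequalities are equalities.

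Approximate $h$ by reduced fractions $r/s$ with $r$ odd and $2r<s$. Put $\varepsilon=e^{2\pi i/s}$, and let $\zeta$ be the primitive $s$th root of unity with $\zeta^r=\varepsilon$. Gauss's binomial theorem states that

$$\prod_{l=1}^N(1-\zeta^ly)=\sum_{k=0}^Ny^k\prod_{l=1}^k\frac{\zeta^{N+1}-\zeta^l}{1-\zeta^l},\qquad N<s. \tag{2.1}$$

Take $N=r-1$. For $1\le l<r$ we have $\zeta^l=\varepsilon^x$ with $2\le x\le s-1$, and

$$\frac{\varepsilon-\zeta^l}{1-\zeta^l}=e^{\pi i/s}\,\frac{\sin(\pi(x-1)/s)}{\sin(\pi x/s)}.$$

Thus the $k$th coefficient in (2.1) has argument $\pi k/s\in[0,\pi/2)$. Multiplying by the conjugate polynomial, we see that $P(y)=\prod_{0<|l|<r}(1-\zeta^ly)$ has positive coefficients. Let $g$ put the $k$th of them at the point $k/s$. Then $\hat g(l)=P(\zeta^{-rl})$ vanishes if $0<\|lr/s\|<r/s$, and

$$\frac{|\hat g(1)|}{\hat g(0)}=\prod_{l=1}^{r-1}\frac{|1-\zeta^{r+l}|}{|1-\zeta^l|}=:\Gamma_{rs}.$$

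Next take $N=2r$ and consider

$$y^{-r}\prod_{l=1}^{2r}(1-\zeta^ly)=\prod_{l=1}^ry^{-1}(1-\zeta^ly)(1-\varepsilon\zeta^ly).$$

If $\zeta^ly=\varepsilon^x$ with $x$ an integer, the $l$th factor equals $-4\zeta^le^{\pi i/s}\sin(\pi x/s)\sin(\pi(x+1)/s)$. The product of the two sines is nonnegative. After multiplication by a constant of modulus 1, the whole product is therefore nonnegative at the $s$th roots of unity. Let $f$ put its value at $y=\zeta^k$ at the point $k/s$. Only the powers $y^{-r},\dots,y^r$ occur, so $\hat f(l)=0$ if $\|lr/s\|>r/s$. Comparing the middle and the last coefficients in (2.1), we get

$$\hat f(0)/|\hat f(1)|=|1+\varepsilon|\,\Gamma_{rs}.$$

Finally, the numbers $\zeta,\dots,\zeta^{r-1}$ are the numbers $\varepsilon^{y_k+1}$, where $y_k=\lfloor ks/r\rfloor$ and $1\le k<r$. Pairing $k$ with $r-k$ and writing $\theta=\pi/s$, we obtain

$$\Gamma_{rs}=\prod_{k=1}^{(r-1)/2}\left(1-\frac{\sin\theta\,\sin2\theta}{\sin(y_k\theta)\,\sin((y_k+1)\theta)}\right).$$

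Here $y_k\ge2k$ and $(y_k+1)\theta\le\pi/2$, so the fractions are uniformly $O(k^{-2})$. Hence $\Gamma_{rs}\to\Gamma(h)$ as $r/s\to h$. Normalize $g$ and $f$ to have mass 1. Their weak limit points are the required measures. □

## 3. An Asymptotic Formula for the Optimum Value

Now let $n\to\infty$, with $m$ and the positive weights $w_j$ depending on $n$. Since (1.2) is homogeneous in the weights, we do not normalize them. The letter $K$ stands for positive constants independent of $n$.

**Conditions on the weights**

(a) We have $w_j=v_{nj}e^{-nV(j/n)}$ for $1\le j\le n$, where $V$ is continuous on $[0,1]$ and continuously differentiable on $(0,1)$, and $n^{-K}\le v_{nj}\le n^K$. There is a positive continuous function $v$ on $(0,1)$ such that $v_{nj}-v(j/n)\to0$ uniformly for $j/n$ in compact subsets of $(0,1)$.

(b) There are functions $h_n:[0,1]\to[0,1/2]$ with $2\int_0^1h_n=m/n$ and $|h_n(x)-h_n(y)|\le K|x-y|^{1/2}$, which converge uniformly to a function $h$. There are intervals $[a_n,b_n]$, called *bands*, with $a_n\to a$, $b_n\to b$ and $0<a<b<1$. On the band,

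$$\min(h_n,\tfrac12-h_n)\ge e_n^{1/2}/K,\qquad\text{where } e_n(x)=\min(|x-a_n|,|x-b_n|).$$

Each of the *sides* $[0,a_n]$, $[b_n,1]$ is either *void*, meaning $h_n=0$ on it for all $n$, or *saturated*, meaning $h_n=1/2$ on it for all $n$.

(c) Put $u_n(x)=2\int_0^1\log|x-y|\,h_n(y)\,dy$. The function $u_n-V$ equals a constant $\ell_n$ on the band. It is at most $\ell_n-e_n^{3/2}/K$ on a void side and at least $\ell_n+e_n^{3/2}/K$ on a saturated side.

(d) The value $h(x)$ is irrational for almost every $x\in[a,b]$.

(e) If the left side is void, then $m$ is even.

Conditions (b) and (c) say that $2h_n$ is a regular one-band solution of the constrained equilibrium problem of Rakhmanov (1996) and Dragnev and Saff (1997). The terminology is that of Baik, Kriecherbauer, McLaughlin and Miller (2007).

Let

$$\omega(x)=\frac{\sqrt{ab}}{\pi x\sqrt{(x-a)(b-x)}},\qquad \mathcal G[F]=\exp\int_a^b\omega(x)\log F(x)\,dx,\qquad \kappa=\mathcal G[\Gamma(h)]. \tag{3.1}$$

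Thus $\omega$ is the density of the harmonic measure of $[a,b]$ seen from 0. Let $\chi_n(x)$ be the product of

$$\sqrt{\frac{x-a}{2\pi nax}}\quad\text{if the left side is saturated},\qquad \sqrt{\frac{b(1-x)}{b-x}}\quad\text{if the right side is saturated}.$$

If both sides are void, then $\chi_n=1$.

THEOREM 3.1 *Under conditions* (a)–(e), *the optimum value of problem* (1.2) *satisfies*

$$\Lambda\sim\kappa\,n\,e^{n(\ell_n-u_n(0))}\,\mathcal G\!\left[\frac{2v\chi_n}{\omega}\right]. \tag{3.2}$$

With two void sides and without the factor $\kappa$, this has the form of Szegő's theorem for varying weights (see Totik (1994)), in which $q$ is a square. The factor $\kappa$ measures the effect of requiring $q\ge0$ only at the integers.

## 4. Proof of Theorem 3.1

We call a quantity *moderate* if it is $O(n^K)$, and *negligible* if it is $O(\exp(-n^\epsilon))$ for some $\epsilon>0$. We write $X\approx Y$ if $X/Y$ and $Y/X$ are both moderate. Estimates are uniform in the variables unless a variable is said to be fixed.

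Let $\mu$ be the measure on $[0,n]$ with density $2h_n(t/n)\le1$. Its mass is $m$. Put

$$G(z)=\exp\int\log(z-t)\,d\mu(t),\qquad B=n^me^{n\ell_n}.$$

The modulus $|G|$ is continuous and positive in the whole plane, and

$$w_j|G(j)|=B\,v_{nj}\exp\{n(u_n(j/n)-V(j/n)-\ell_n)\}. \tag{4.1}$$

In this section the band and the sides are dilated by $n$. Within a bounded distance of the band we have $w_j|G(j)|\approx B$.

**Preliminary estimates**

LEMMA 4.1 *Let $\mu^*$ consist of unit masses at distinct points of $\{1,\dots,n\}$ and of a measure on $[0,n]$ with density at most 1. Suppose that the distribution functions of $\mu^*$ and $\mu$ differ by $O(1)$, and define $G^*$ from $\mu^*$ as $G$ was defined from $\mu$. Then $|G^*(z)|\approx|G(z)|$ if $|z|\le2n$ and $z$ is at distance at least $1/n$ from the atoms. At an atom $j$ the same holds with the factor $z-j$ omitted.*

PROOF The function $t\mapsto\log\max(|z-t|,1/n)$ has supremum and variation $O(\log n)$ on $[0,n]$. Hence its integrals against $\mu$ and $\mu^*$ differ by $O(\log n)$. Removing the truncation changes the integrals against the continuous parts by $O(1)$. Omitting an atom changes the integral by $O(\log n)$. □

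Take $\sigma_1,\dots,\sigma_n$ as in (1.3), and put

$$\nu_0=(-1)^m\Lambda,\qquad \nu_j=\sigma_j-w_j\ \ (j\ge1),\qquad C(z)=\sum_{j=0}^n\frac{\nu_j}{z-j}.$$

The $\nu_j$ annihilate the polynomials of degree at most $m$, so $C(z)=O(z^{-m-2})$ at infinity.

LEMMA 4.2 *If $|z|\le2n$, $\operatorname{dist}(z,\mathbb Z)\ge1/n$ and $\deg q\le m$, then*

$$|q(z)|\le n^K\frac{|G(z)|}{B}\sum_{j=1}^nw_j|q(j)|,\qquad |C(z)|\le\frac{n^KB}{|G(z)|}. \tag{4.2}$$

*The first inequality also holds at $z=0$.*

PROOF Let $x_k$ be the first point with $\mu[0,x_k]=k$, and let $j_k=\lceil x_k\rceil$, for $k=1,\dots,m$. These integers are distinct, because the density is at most 1. By (b), some integer of the band is not among them. Add one such integer, and write Lagrange's formula for $q$ with these $m+1$ nodes. At each node, $w_j|G(j)|\ge n^{-K}B$ by (4.1). Lemma 4.1, applied to the node polynomial, gives the first inequality.

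For the second, let $q_0$ be the product of the factors $(z-j_k)(z-j_k+1)$ over $2\le k\le m$ with $k\equiv m \pmod 2$, multiplied by $z-1$ if $m$ is odd. It has degree $m$, it is nonnegative on $\{1,\dots,n\}$, and $\nu_0q_0(0)\ge0$. It vanishes at all saturated integers $j\ge1$ except those within distance 2 of the band. Lemma 4.1 and (4.1) therefore give $\sum_{j\ge1} w_jq_0(j)\le n^KB$. The annihilation property yields

$$q_0(z)C(z)=\sum_{j=0}^n\frac{\nu_jq_0(j)}{z-j},\qquad \sum_{j=0}^n|\nu_jq_0(j)|\le2\sum_{j=1}^nw_jq_0(j).$$

Since $|q_0(z)|\approx|G(z)|$, the assertion follows. □

**A local summation formula**

Let $z=x+i\eta$ with $n^{1/20}\le\eta\le n^{1/10}$. Put $\delta=n^{-3/20}$ and

$$k_z(t)=\frac{\eta}{\pi(t-z)(t-\bar z)}\exp\{-n^{-2/5}(t-z)(t-\bar z)\}.$$

Let $D_z$ be the rectangle $|\operatorname{Im}t|\le n^{1/5}$ whose vertical sides pass through half-integers at distance $n^{1/4}+O(1)$ from $x$. On the real line $k_z$ is positive and has variation $O(1/\eta)$. Comparison with an integral and partial summation give

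$$\sum_{j\in D_z}k_z(j)=1+o(1),\qquad \sum_{j\in D_z}k_z(j)e^{-2\pi i\theta j}=O\Big(\frac1{\eta\|\theta\|}\Big). \tag{4.3}$$

LEMMA 4.3 *Let $\beta\ge n^{-1/40}$. Let $\Phi$ be analytic on $D_z$ except for at most simple poles at the integers, with residues $r_j$. Assume that $|\Phi(t)|\le n^Ke^{-2\pi\beta|\operatorname{Im}t|}$ when $\operatorname{dist}(t,\mathbb Z)\ge1/2$. Put*

$$R(\theta)=\sum_{j\in D_z}r_jk_z(j)e^{-2\pi i\theta j}.$$

*Then $R(\theta)$ is negligible for $|\theta|\le\beta-n^{-1/40}$, and up to a negligible term*

$$|R(\beta-\delta)|=(1+o(1))\,\frac{e^{2\pi\beta\eta}}{2\pi}\,|\Phi(z)|.$$

PROOF Let $|\theta|\le\beta-\delta$, and integrate $\Phi(t)k_z(t)e^{-2\pi i\theta t}$ around $D_z$. The Gaussian factor makes the vertical sides negligible. On the horizontal sides it is bounded, and these sides are negligible because $\delta n^{1/5}=n^{1/20}$. Thus, up to a negligible term,

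$$2\pi i\,R(\theta)=\Phi(\bar z)e^{-2\pi i\theta\bar z}-\Phi(z)e^{-2\pi i\theta z}.$$

The two terms have moduli at most $n^Ke^{-2\pi(\beta+\theta)\eta}$ and $n^Ke^{-2\pi(\beta-\theta)\eta}$. Both assertions follow, since $n^{-1/40}\eta\ge n^{1/40}$ and $\delta\eta\to0$. □

**The contour**

Put $A=\lfloor na_n-n^{49/50}\rfloor$ and $A'=\lceil nb_n+n^{49/50}\rceil$. Let $\mathcal E$ be the ellipse with foci $A,A'$ and minor semi-axis $n^{1/10}$. For large $n$ it is at distance at least $1/n$ from the integers, and it encloses exactly $A,\dots,A'$. Let $Z$ contain $1,\dots,A$ if the left side is saturated, and $A'+1,\dots,n$ if the right side is saturated. Define

$$\tilde G(z)=\prod_{j\in Z}(z-j)\cdot\exp\int_A^{A'}\log(z-t)\,d\mu(t).$$

Since $\mu[A,A']$ is an integer, $\tilde G$ is analytic off $[A,A']$, and $\tilde G(z)\sim z^m$ at infinity. Its sign at 0 is $(-1)^m$. By (e), it is positive at the void integers outside $\mathcal E$. Lemma 4.1 applies to $\tilde G$.

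Let $\Omega$ be the harmonic measure on $\mathcal E$ seen from 0, and $\Omega'$ its density with respect to arc length. Parametrize $\mathcal E$ by the usual angle $\vartheta$. Then $\Omega$ is given by a Poisson kernel in $\vartheta$, which converges uniformly to a positive limit. For fixed $\vartheta\ne0,\pi$, the ratio $\operatorname{Re}z/n$ tends to a point $x_\vartheta\in(a,b)$, and $n\Omega'\to\omega(x_\vartheta)/2$.

A point $z=x\pm i\eta$ of $\mathcal E$ is called *good* if $na_n+n^{49/50}\le x\le nb_n-n^{49/50}$. The other points have harmonic measure $O(n^{-1/100})$. Consequently:

(4.4) A function that is $\approx1$ on the points which are not good contributes $o(1)$ there to $\int\log(\cdot)\,d\Omega$.

At a good point put $h_0=h_n(x/n)$ and $v_0=v(x/n)$. Then $\min(h_0,\frac12-h_0)\ge n^{-1/40}$, the height $\eta$ is in the range of Lemma 4.3, and the slope of $\mathcal E$ is $O(n^{-4/5})$.

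Define

$$W(z)=v(\operatorname{Re}z/n)\,\Big|\frac{\tilde G(z)}{G(z)}\Big|,\qquad \mathcal M_n=\frac{B}{|\tilde G(0)|}\exp\int\log\frac W{\Omega'}\,d\Omega .$$

We have $W\approx1$ on $\mathcal E$. By the trapezoidal rule, a saturated left side contributes the factor $(1+o(1))|(z-A)/z|^{1/2}$ to $|\tilde G/G|$ at good points. A saturated right side contributes $(1+o(1))|(z-n)/(z-A')|^{1/2}$. At $z=0$ the respective factors are $A!\,e^AA^{-A}\sim\sqrt{2\pi na}$ and $(1+o(1))b^{-1/2}$.

On the good arcs, $\log W$ and $\log(n\Omega')$ are $O(1+|\log|\sin\vartheta||)$. Dominated convergence and (4.4) now show that $\kappa\mathcal M_n$ is asymptotic to the right side of (3.2). It remains to prove that $\Lambda/\mathcal M_n\to\kappa$.

We need a local description of $G$. In the upper half-plane, $G'/G$ is the Cauchy integral of $2h_n$ evaluated at $t/n$. By the Plemelj–Privalov theorem, near the band it is Hölder continuous of order $1/2$ in $t/n$ up to the real axis, uniformly in $n$. At the real part $x$ of a good point its boundary value is $\alpha-2\pi ih_0$, with $\alpha$ real. Put $N(t)=|G(x)|e^{\alpha(t-x)}$. Since $|t-x|^{3/2}n^{-1/2}=o(1)$ on $D_z$, integration and (4.1) give

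$$|G(t)|=(1+o(1))\,|N(t)|\,e^{2\pi h_0|\operatorname{Im}t|},\qquad w_jN(j)=(1+o(1))Bv_0,\qquad t,j\in D_z. \tag{4.5}$$

By symmetry, it suffices to make the local estimates below in the upper half-plane.

**The upper estimate**

On $\mathcal E$ put

$$X(z)=\frac{|C(z)G(z)|}{2\pi B\,v(\operatorname{Re}z/n)}.$$

It is moderate by (4.2). At a good point, (4.2) and (4.5) allow us to apply Lemma 4.3 to $\Phi=CN/(Bv_0)$ with $\beta=h_0$. The residues are $s_j-1+o(1)$, where $s_j=\sigma_jN(j)/(Bv_0)\ge0$. Let $g$ be the measure on the circle that puts mass $s_jk_z(j)$ at $(h_0-\delta)j$, for $j\in D_z$. Lemma 4.3, (4.3) and (4.5) give

$$\hat g(0)=1+o(1),\qquad |\hat g(1)|=(1+o(1))X(z)+o(1).$$

Hence $X\le1+o(1)$ on the good arcs.

Now fix $\vartheta$ with $h=h(x_\vartheta)$ irrational. If $0<\|lh\|<h$, then Lemma 4.3 and (4.3) also give $\hat g(l)\to0$. Every weak limit point of $g$ is therefore primal, and Theorem 2.1 yields $\limsup X\le\Gamma(h)$. Put $\Xi=\max(X,1/2)$. By (d), (4.4), Fatou's lemma and $\Gamma\ge1/2$,

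$$\limsup\int\log\Xi\,d\Omega\le\log\kappa. \tag{4.6}$$

Let $T$ be analytic and zero-free outside $\mathcal E$, including infinity, with $T(0)>0$ and with continuous boundary modulus $|T|=\Omega'/(\Xi W)$. It is moderate. By symmetry it is real, hence positive, on the real axis outside $\mathcal E$.

The function $C\tilde GT$ is $O(z^{-2})$ at infinity. Apply the residue theorem outside ellipses that shrink to $\mathcal E$. Since $|C\tilde G|=2\pi BXW$ on $\mathcal E$, we obtain

$$\sum_{j\text{ outside }\mathcal E}\nu_j\tilde G(j)T(j)\le\frac1{2\pi}\int_{\mathcal E}|C\tilde GT|\,|dz|\le B.$$

The term $j=0$ is $\Lambda|\tilde G(0)|T(0)$. The other terms from saturated sides vanish. A term from a void side is at least $-w_j\tilde G(j)T(j)$, which is $B$ times a negligible quantity by (c) and (4.1). Thus

$$\Lambda\le\frac{(1+o(1))B}{|\tilde G(0)|\,T(0)}=(1+o(1))\,\mathcal M_n\exp\int\log\Xi\,d\Omega .$$

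By (4.6), $\limsup\Lambda/\mathcal M_n\le\kappa$.

**The lower estimate**

Multiply an optimal polynomial of (1.2) by a positive constant to obtain $q$ with $\sum_{j\ge1} w_jq(j)=B$. Then $|q(0)|=B/\Lambda$. Put

$$F(z)=n^{-2}+B^{-1}\sum_{j=1}^nw_jq(j)k_z(j)$$

on the upper good arc. Extend it to the lower good arc by symmetry, and let $F=n^{-2}$ elsewhere on $\mathcal E$.

Along the upper good arc, $\eta$ changes by $o(1)$ over a distance $n^{1/4}$, and $k_z(j)$ is negligible if $|x-j|\ge n^{1/4}$. Hence the integral of $k_z(j)$ over this arc is at most $1+o(1)$, uniformly in $j$. It follows that

$$\int_{\mathcal E}F\,|dz|\le2+o(1). \tag{4.7}$$

The function

$$X'(z)=\frac{v(\operatorname{Re}z/n)\,|q(z)|}{|G(z)|\,F(z)}$$

is moderate on $\mathcal E$ by (4.2). At a good point apply Lemma 4.3 to

$$\Phi(t)=\frac{\pi v_0\,q(t)}{N(t)\sin\pi t},\qquad \beta=\tfrac12-h_0 .$$

The residues are $(-1)^js_j$, where now $s_j=(1+o(1))w_jq(j)/B\ge0$. Let $f$ put mass $s_jk_z(j)/F(z)$ at $(h_0+\delta)j$, for $j\in D_z$. The factor $(-1)^j$ shifts frequencies by $1/2$. Using (4.5) and $|\sin\pi z|\sim e^{\pi\eta}/2$, we get

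$$\hat f(0)\le1+o(1),\qquad |\hat f(1)|=(1+o(1))X'(z)+o(1).$$

Hence $X'\le1+o(1)$ on the good arcs.

Fix $\vartheta$ with $h=h(x_\vartheta)$ irrational. Lemma 4.3 gives $\hat f(l)\to0$ whenever $\|lh\|>h$. Every weak limit point of $f$ is therefore dual, and $\limsup X'\le1/(2\Gamma(h))$. With $\Xi'=\max(X',1/2)$ we obtain, as before,

$$\limsup\int\log\Xi'\,d\Omega\le-\log(2\kappa). \tag{4.8}$$

The function $H=q/\tilde G$ is analytic outside $\mathcal E$, including infinity, except for simple poles at points of $Z$. At those poles $q(j)\le B/w_j$, so the residues are negligible by (c), (4.1) and Lemma 4.1. Subtract the principal parts, and call the result $\tilde H$. The difference $H-\tilde H$ is negligible at 0 and on $\mathcal E$.

On $\mathcal E$ we have $|H|=X'F/W$, and so $|\tilde H|\le(1+o(1))\Xi'F/W$. The subharmonicity of $\log|\tilde H|$ gives

$$\log|\tilde H(0)|\le o(1)+\int\log\Xi'\,d\Omega+\int\log\frac F{\Omega'}\,d\Omega-\int\log\frac W{\Omega'}\,d\Omega .$$

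By Jensen's inequality and (4.7), the middle integral is at most $\log2+o(1)$. Together with (4.8) this yields

$$\frac{B}{\Lambda|\tilde G(0)|}=|H(0)|\le\frac{1+o(1)}\kappa\exp\Big(-\int\log\frac W{\Omega'}\,d\Omega\Big).$$

The negligible difference has been absorbed here, because the right side is $\approx1$. Thus $\liminf\Lambda/\mathcal M_n\ge\kappa$, and Theorem 3.1 is proved. □

## 5. Bounds for $m$-wise Independent Events

From now on $w_j=\binom njp^j\bar p^{\,n-j}$. First we dispose of the parity of $m$. The minimum defining $\Lambda'$ is attained at a vertex, that is, at a polynomial with $m$ zeros in $\{1,\dots,n\}$. Its sign at 0 forces a negative leading coefficient. Hence $q(n)\le0$, and so $q(n)=0$. The numbers $(1-j/n)w_j$ are $\bar p$ times the binomial probabilities with $n-1$ trials. Dividing $q$ by $1-z/n$, we obtain

$$\Lambda'(n,m)=\bar p\,\Lambda(n-1,m-1). \tag{5.1}$$

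For odd $m$ it follows that $U_d(n,m)=\bar p\,U_d(n-1,m-1)$ and $L_d(n,m)=L_d(n+1,m+1)/\bar p$. It is therefore enough to state the results for even $m$.

Put $d=|1-2p|$. For $0<\gamma<1$ we distinguish three cases.

| Case | $a,\ b$ | $S(x)$ | Left, right side |
|---|---|---|---|
| (1) $\gamma<2\min(p,\bar p)$ | $\big(\sqrt{p(1-\gamma/2)}\mp\sqrt{\bar p\gamma/2}\big)^2$ | $\dfrac{(x-a)(b-x)}{4p\bar p\,x(1-x)}$ | void, void |
| (2) $\gamma>2p$ | $1-\dfrac{1-\gamma}d,\ \ 1-(1-\gamma)d$ | $\dfrac{b-x}{4p\bar p(1-x)}$ | saturated, void |
| (3) $\gamma>2\bar p$ | $(1-\gamma)d,\ \ \dfrac{1-\gamma}d$ | $\dfrac{x-a}{4p\bar p\,x}$ | void, saturated |

On $[a,b]$ let $h=\pi^{-1}\arcsin\sqrt S$, and define $\kappa$ by (3.1). Let furthermore

$$r=\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a},\qquad \tau=\frac{\sqrt{b(1-a)}-\sqrt{a(1-b)}}{\sqrt{b(1-a)}+\sqrt{a(1-b)}}.$$

THEOREM 5.1 *Let $p\in(0,1)$ be fixed, let $m$ be even, and let $m/n\to\gamma\in(0,1)$, where $\gamma\ne2\min(p,\bar p)$. The following assertions hold.*

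(1) *If $\gamma<2\min(p,\bar p)$, then $L_d=0$ for large $n$, and $U_d\sim\kappa U_c$, where $1/2<\kappa<1$.*

(2) *If $\gamma>2p$, then*

$$\frac{U_d}{w_0}-1\sim\kappa r\tau^{1/2}\Psi,\qquad 1-\frac{L_d}{w_0}\sim\kappa r\tau^{-1/2}\Psi,\qquad\text{where }\Psi=\min_{0<y<1}y^m\Big(\frac{\bar p+p/y}{\bar p+py}\Big)^n.$$

(3) *If $\gamma>2\bar p$, then $L_d=0$ for large $n$, and*

$$U_d\sim\kappa_0\sqrt{2\pi(n-m)d\,\bar p/p^3}\;\bar p^{\,m}p^{\,n-m},\qquad\text{where }\kappa_0=\exp\Big(2\int_0^{1/2}\log\Gamma(h)\,dh\Big).$$

*In cases* (2) *and* (3) *the ratio $(U_d-w_0)/(U_c-w_0)$ tends to 0 exponentially fast.*

PROOF By Stirling's formula, the weights $\sqrt{2\pi n}\,w_j$ satisfy (a) with

$$V(x)=x\log\frac xp+(1-x)\log\frac{1-x}{\bar p},\qquad v(x)=\frac1{\sqrt{x(1-x)}}.$$

We take $a_n,b_n,h_n$ from the table with $m/n$ in place of $\gamma$, extend $h_n$ to the sides as indicated, and suppress the subscript $n$. Put $D(x)=p(1-x)+\bar px-\gamma/2$, which is positive on $[0,1]$ in case (1). In the three cases, respectively,

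$$1-S=\frac{D(x)^2}{4p\bar p\,x(1-x)},\qquad \frac{d^2(x-a)}{4p\bar p(1-x)},\qquad \frac{d^2(b-x)}{4p\bar p\,x}. \tag{5.2}$$

These identities give (b), apart from the value of $\int h$. Condition (d) holds because $h$ is analytic and nonconstant on $(a,b)$.

*The equilibrium conditions.* Case (3) is the image of case (2) under $x\mapsto1-x$, $p\mapsto\bar p$. In cases (1) and (2) put, respectively,

$$Y(z)=\left(\frac{D(z)-\sqrt{z-a}\sqrt{z-b}}{2p(1-z)}\right)^2,\qquad Y(z)=z\left(\frac{\sqrt{z-b}-d\sqrt{z-a}}{2p(z-1)}\right)^2,$$

with principal square roots. The numerators vanish at $z=1$. Their products with the conjugate expressions are $4p\bar p\,z(1-z)$ and $4p\bar p(z-1)$. Hence $Y$ is analytic off $[a,b]$ and has no zero, except for a simple zero at 0 in case (2). Expansion at infinity gives $Y=1+\gamma/z+O(z^{-2})$.

In the upper half-plane $\arg Y$ is bounded. Its boundary values are $-2\pi h$ on $(0,1)$ and 0 off $[0,1]$. Therefore

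$$\log Y(z)=2\int_0^1\frac{h(x)\,dx}{z-x}.$$

Thus $2\int h=\gamma$ and $u'=\log|Y|$ on $(0,1)$. The formulas for $Y$ show that $u'-V'$ vanishes on the band and equals

$$\pm\operatorname{arccosh}|1-2S| \tag{5.3}$$

on the sides. The sign is positive on the left side in case (1). It is negative on the left side in case (2), and on the right side in both cases. The modulus of (5.3) is at least a constant times the square root of the distance from the band. This proves (c).

*The exponent.* Put $E(\gamma)=\int_0^a(u'-V')\,dx$. Then $e^{n(\ell-u(0))}=w_0e^{nE(m/n)}$. In all three cases, (5.2) and (5.3) show that the derivative of the integrand with respect to $\gamma$ is

$$-\frac{\partial S/\partial\gamma}{\sqrt{S(S-1)}}=-\frac1{\sqrt{(a-x)(b-x)}}.$$

Integration over $(0,a)$ gives $E'(\gamma)=\log r$.

In case (1) we have $r^2=\bar p\gamma/(p(2-\gamma))$ and $E(0+)=V(0)$. Hence $E=V(\gamma/2)>0$.

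In case (3) we have $r=\bar p/p$ and $E(1-)=0$. Hence $E=(1-\gamma)\log(p/\bar p)>0$.

In case (2), the identities $b-d^2a=4p\bar p$ and $b+da=2\bar p\gamma$ show that $y=r$ solves

$$\frac p{p+\bar py}+\frac{py}{\bar p+py}=\gamma .$$

The left side decreases on $(0,1)$. Hence $r$ is the unique minimizer on $(0,1)$ of $\gamma\log y+\log\frac{\bar p+p/y}{\bar p+py}$. The minimum has derivative $\log r$ in $\gamma$, and it tends to 0 as $\gamma\downarrow2p$, as does $E$. Thus $e^{nE(m/n)}=\Psi$ and $E<0$. In this case we also have $\tau=(p+\bar pr)/(\bar p+pr)$.

*The constant.* Under $\omega$, the variable $1/x$ has the arcsine distribution on $[1/b,1/a]$. An arcsine variable on $[s,t]\subset[0,\infty)$ has geometric mean $(\sqrt s+\sqrt t)^2/4$. With $M=4ab/(\sqrt a+\sqrt b)^2$ it follows that

$$\mathcal G[x]=M,\quad \mathcal G[x-a]=ar,\quad \mathcal G[b-x]=br,\quad \mathcal G[1-x]=r/\tau,\quad \mathcal G[1/\omega]=\pi Mr .$$

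Theorem 3.1 now gives

$$\Lambda\sim\kappa\,w_0\,e^{nE(m/n)}\sqrt{2\pi nMr\tau}\;\mathcal G[\chi_n]. \tag{5.4}$$

In case (2) this is valid for odd $m$ as well.

In case (1), with $t=\gamma/2$, we have $M=(p-t)^2/(p(1-t))$, $r\tau=t/p$ and $\chi_n=1$. Moreover,

$$\sum_{j\le m/2}w_j\sim w_{m/2}\,\frac{p(1-t)}{p-t}.$$

Stirling's formula and (1.5) turn (5.4) into $\Lambda\sim\kappa U_c$. Since $E>0$, the term $w_0$ in (1.4) is of lower order.

In case (2) we have $\mathcal G[\chi_n]=\sqrt{r/(2\pi nM)}$, so $\Lambda/w_0\sim\kappa r\tau^{1/2}\Psi$. Replacing $(n,m)$ by $(n-1,m-1)$ multiplies $\Psi$ by $1/\tau+o(1)$, because both minimizers tend to $r$. Now (5.1) and (1.4) give both assertions.

In case (3) we have $\mathcal G[\chi_n]=\tau^{-1/2}$ and $Mr=(1-\gamma)d\bar p/p^3$. Furthermore $1/x$ is an affine function of $\cos2\pi h(x)$. Hence $h$ is uniformly distributed on $(0,1/2)$ under $\omega$, and $\kappa=\kappa_0$.

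In cases (1) and (3), the first inequality of (4.2) at $z=0$ gives $\Lambda'\ge n^{-K}w_0e^{nE(m/n)}>w_0$ for large $n$. Therefore $L_d=0$.

*Comparison with the classical bound.* In case (3), $U_c/w_0=e^{nV(\gamma/2)+o(n)}$. The linear function $E$ is the tangent of the strictly convex function $V(\gamma/2)$ at $\gamma=2\bar p$. Hence $E<V(\gamma/2)$.

In case (2), $U_c/w_0-1=e^{-nV(\gamma/2)+o(n)}$, and

$$-V(\gamma/2)=\min_{0<y<1}\{\gamma\log y+\log(\bar p+p/y^2)\}.$$

For $0<y<1$ we have

$$(\bar p+p/y^2)(\bar p+py)-(\bar p+p/y)=p\bar p(1-y)(y^{-2}-1)>0 .$$

Hence $E<-V(\gamma/2)$, and the proof is complete. □

For fewer moments there is a simple inequality that is uniform in $p$. Its proof rests on writing the optimal polynomial as $P(z)P(z+1)$, a device used by Brady (2017) for Poisson moments.

THEOREM 5.2 *If $0<p<1$ and $m=2k<n$, then*

$$\left(1-2\sqrt{\frac k{(n-k+1)p\bar p}}\,\right)U_c\le U_d\le U_c .$$

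PROOF Let $\epsilon$ denote the square root. We may assume that $\epsilon<1/2$. Norms and inner products are taken with respect to $w$. Define the Krawtchouk polynomials by

$$\sum_lQ_l(z)s^l=(1+\bar ps)^z(1-ps)^{n-z}.$$

They are orthogonal, with $\|Q_l\|^2=\binom nl(p\bar p)^l$. Since $Q_l(0)=\binom nl(-p)^l$, the minimum of $\|P\|^2$ subject to $\deg P\le k$ and $P(0)=1$ is the number (1.5).

On the polynomials of degree at most $k$, the operator $JQ_l=Q_{l-1}$, $JQ_0=0$ has norm $\epsilon$. The generating function shows that the forward difference is $\Delta=J(1-pJ)^{-1}$. Hence $\|\Delta\|\le2\epsilon$.

An optimal vertex $q$ of (1.2) has $m$ zeros in $\{1,\dots,n\}$, and they form pairs of consecutive integers (Prékopa (1993), Theorem 2.1). Thus $q(z)=P(z)P(z+1)$, where the real polynomial $P$ has degree $k$ and its zeros lie in $\{2,\dots,n\}$. It follows that $1=P(0)P(1)\le P(0)^2$, and

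$$U_d=\langle P,P+\Delta P\rangle\ge(1-2\epsilon)\|P\|^2\ge(1-2\epsilon)U_c .\qquad\square$$

REMARK The results carry over to the rectangular multivariate problem of Prékopa (1993) when the moments factorize. Suppose that all moments $E[\xi_1^{\alpha_1}\cdots\xi_s^{\alpha_s}]$ with $\alpha_l\le m_l$ are known and equal those of independent binomial variables. Then the sharp upper bound for $P\{\xi_1=\cdots=\xi_s=0\}$ is the product of the univariate bounds. Indeed, the product of the optimal majorizing polynomials is a majorant, and the product of the optimal distributions attains its expectation. The same holds for the classical bounds. If $s$ is fixed and every component is in case (1) of Theorem 5.1, the ratio of the two bounds tends to $\kappa_1\cdots\kappa_s$.

NUMERICAL EXAMPLE Integrating the logarithm of (1.6) term by term, we obtain

$$\log\kappa_0=\sum_{y=2}^\infty\frac{\lfloor y/2\rfloor(\lfloor y/2\rfloor+1)}{y(y+1)}\log\Big(1-\frac2{y(y+1)}\Big),\qquad \kappa_0=0.7439\ldots$$

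Let $p=3/4$, so that the threshold is $\gamma=1/2$. For $1/2<\gamma<1$ the largest possible probability that none of the events occurs is

$$U_d\sim(1.015\ldots)\,\sqrt{n-m}\;\,3^{\,n-m}\,4^{-n}.$$

At $\gamma=3/4$, the $n$th root of this bound tends to about $0.329$, while that of the classical bound tends to about $0.342$.
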